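# A SHORT PROOF OF THE MINIMAX EFFICIENCY OF THE LOCAL LINEAR SMOOTHER

Claude

*Autonomous unpublished manuscript*

Consider estimating a regression function at a point under squared error loss. Assume a second-order Taylor bound at the point, a bound on the value there, a bounded conditional variance, and a Hölder design density bounded below at the point. Fan (1993) showed that over this class a local linear smoother is asymptotically minimax among linear estimators and at least 89.6% efficient among all estimators. We give a short proof of both statements under the same assumptions. The lower bound is obtained by expanding a square and evaluating four exponentials. It needs no modulus of continuity, least favorable prior or table of minimax risks, and it raises 89.6% to 92%.

*AMS subject classifications.* Primary 62G20; secondary 62G05, 62C20.

*Key words and phrases.* Local linear smoother, minimax efficiency, Hellinger affinity, nonparametric regression.

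## 1. Introduction.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from a density $f$ on $\mathbb R^2$. We wish to estimate

$$m(x_0)=E_f(Y\mid X=x_0)$$

at a fixed point $x_0$, when $f$ lies in the class $\mathscr C_2$ given in (3.1) below. The efficiency of an estimator is the square root of the ratio of the minimax mean squared error (MSE) to its own maximum MSE. The main result of Fan (1993), his Theorem 4, bounds the maximum MSE over $\mathscr C_2$ of a local linear smoother with the Epanechnikov kernel and shows that its asymptotic efficiency is at least 89.6%. His Theorem 5 adds that no linear estimator does better asymptotically.

The difficult half of the main result is the lower bound. Fan computes a modulus of continuity, restricts attention to the segment joining an extremal pair, and reduces that subproblem, by sufficiency and a least favorable prior, to the estimation of a bounded normal mean. The minimax risk of the last problem has no closed form, so the constant is taken from a numerical table of Donoho and Liu (1991).

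We choose a prior whose Bayes risk does have a closed form. The geometric mean of two normal densities with the same covariance is a multiple of the normal density centered at the midpoint of their means. A suitable prior on midpoints therefore makes the marginal density of the responses a perfect square, and the risk bound is a two-line identity. Four truncated parabolas then give a better constant than the original argument. For the upper bound we condition on the design, which replaces the moment expansions of a random denominator by one use of Hoeffding's inequality. That inequality is the only result we quote in proving the theorems.

Section 2 recalls the estimator and Section 3 bounds its risk. Section 4 contains the minimax results and the construction behind them. Their scope and the related literature are discussed in Section 5, and the proofs are collected in Section 6.

## 2. The local linear smoother.

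For a probability density $K$ and a bandwidth $h>0$, put

$$U_j=\frac{x_0-X_j}{h},\qquad S_l=\sum_{j=1}^nK(U_j)U_j^l,\qquad w_j=h^2K(U_j)(S_2-U_jS_1).$$

Fan's estimator is

$$\hat m(x_0)=\sum_{j=1}^n\ell_jY_j,\qquad \ell_j=\frac{w_j}{D+n^{-2}},\qquad D=\sum_{j=1}^nw_j. \tag{2.1}$$

It is the intercept of a weighted least squares line, with $n^{-2}$ added to the denominator. The definitions and the Cauchy–Schwarz inequality give

$$\sum_{j=1}^n\ell_jU_j=0,\qquad D=h^2(S_0S_2-S_1^2)\ge0. \tag{2.2}$$

## 3. Asymptotic risk.

Write $f_X$ for the density of $X$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. Fix positive constants $C,C^*,B,b,c,\alpha$. The class $\mathscr C_2$ consists of the densities $f$ such that, for all $x$ and $y$,

$$\begin{gathered}
|m(x)-m(x_0)-m'(x_0)(x-x_0)|\le \tfrac12C(x-x_0)^2,\qquad |m(x_0)|\le C^*,\\
\sigma^2(x)\le B,\qquad f_X(x_0)\ge b,\qquad |f_X(x)-f_X(y)|\le c|x-y|^\alpha .
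\end{gathered}\tag{3.1}$$

As is implicit in Fan's statements, we assume throughout that $\mathscr C_2$ is not empty. Let $\hat m^*(x_0)$ be the estimator (2.1) with

$$K(u)=\tfrac34(1-u^2)_+,\qquad h=\Big(\frac{15B}{bC^2n}\Big)^{1/5}. \tag{3.2}$$

These choices are in force everywhere except in Remark 1 and its proof. Put $\gamma=Ch^2/2$. Then

$$\frac{nhb\gamma^2}{B}=\frac{15}{4},\qquad r_n:=\frac{\gamma^2}{5}=\frac34\,15^{-1/5}C^{2/5}\Big(\frac{B}{bn}\Big)^{4/5}. \tag{3.3}$$

**THEOREM 1.** *As $n\to\infty$,*

$$\sup_{f\in\mathscr C_2}E_f\big(\hat m^*(x_0)-m(x_0)\big)^2\le r_n(1+o(1)).$$

**REMARK 1.** The same argument gives Fan's Theorem 3, which we do not need. If $K$ is a bounded density with mean zero and all moments finite, and $h=dn^{-\beta}$ with $d>0$ and $0<\beta<1$, then the maximum MSE of (2.1) over $\mathscr C_2$ is at most

$$(1+o(1))\Big\{\frac{C^2h^4}{4}\Big(\int u^2K\Big)^2+\frac{B}{nhb}\int K^2\Big\}.$$

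The necessary changes are given at the end of Section 6.

## 4. Asymptotic minimax theory.

### 4.1. *Minimax efficiency.*

Define

$$R(n,\mathscr C_2)=\inf_T\sup_{f\in\mathscr C_2}E_f\big(T-m(x_0)\big)^2,$$

where $T$ ranges over all estimators. Let $R_L(n,\mathscr C_2)$ be the same infimum over the linear estimators $T=\sum_jW_j(X_1,\dots,X_n)Y_j$.

**THEOREM 2.** *As $n\to\infty$,*

$$\frac{95}{112}+o(1)\le\frac{R(n,\mathscr C_2)}{r_n}\le1+o(1).$$

*Since $95/112>0.92^2$, the asymptotic minimax efficiency of $\hat m^*(x_0)$ over $\mathscr C_2$ is at least 92%:*

$$\frac{R(n,\mathscr C_2)}{\sup_{f\in\mathscr C_2}E_f(\hat m^*(x_0)-m(x_0))^2}\ge0.92^2+o(1).$$

**THEOREM 3.** *We have $R_L(n,\mathscr C_2)=r_n(1+o(1))$, and $\hat m^*(x_0)$ attains this risk asymptotically.*

Theorems 1 and 2 contain Fan's Theorem 4, with $0.92$ in place of $0.896$. Theorem 3 is his Theorem 5.

### 4.2. *A prior on midpoints.*

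The lower bound in Theorem 2 rests on the following inequality.

**LEMMA 1.** *For $t$ in a finite set $J$, let $\mu_t\in\mathbb R^n$ and $\theta_t\in\mathbb R$. Let $E_{st}$ denote expectation when $\mathbf Y\sim N\big(\frac12(\mu_s+\mu_t),BI_n\big)$, and put*

$$A_{st}=\exp\big\{-\|\mu_s-\mu_t\|^2/(8B)\big\}.$$

*Then every measurable $T:\mathbb R^n\to\mathbb R$ satisfies*

$$\sum_{s,t\in J}A_{st}\,E_{st}\Big(T(\mathbf Y)-\frac{\theta_s+\theta_t}{2}\Big)^2\ge\frac14\sum_{s,t\in J}A_{st}(\theta_s-\theta_t)^2. \tag{4.1}$$

Up to normalization, the left side is the average risk under the prior that gives weight $A_{st}$ to the midpoint of $\mu_s$ and $\mu_t$. These weights are Hellinger affinities. If $p_t$ is the $N(\mu_t,BI_n)$ density, the resulting marginal density of $\mathbf Y$ is proportional to $(\sum_t\sqrt{p_t})^2$.

### 4.3. *A normal submodel.*

The marginal density of any member of $\mathscr C_2$ is continuous, is at least $b$ at $x_0$, and takes values below $b$ because it is integrable. Hence some translate $g$ of it has $g(x_0)=b$, and $g$ satisfies the same Hölder condition. By *the normal model with regression function $m$* we mean

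$$X\sim g,\qquad Y\mid X\sim N(m(X),B).$$

It belongs to $\mathscr C_2$ whenever $m$ satisfies the first line of (3.1).

For $0<|t|\le3/2$, define

$$\psi_t(u)=\operatorname{sgn}(t)\,(|t|-u^2)_+,\qquad m_t(x)=\gamma\,\psi_t\Big(\frac{x_0-x}{h}\Big). \tag{4.2}$$

Then $m_t(x_0)=\gamma t$. Since $|\psi_t(u)-t|\le u^2$, we also have $|m_t(x)-m_t(x_0)|\le\frac12C(x-x_0)^2$, and so $m_t'(x_0)=0$. Thus, for $n$ so large that $3\gamma/2\le C^*$, the normal model with regression function $(m_s+m_t)/2$ lies in $\mathscr C_2$ for all $s$ and $t$.

Theorem 3 will use $m_1$ alone. Theorem 2 will use $m_t$ for

$$t\in J=\big\{-\tfrac32,-\tfrac12,\tfrac12,\tfrac32\big\}.$$

## 5. Discussion.

### 5.1. *Scope of the lower bound.*

Fan's subproblem consists of the multiples $\theta m_1$, $|\theta|\le1$. The parabolas indexed by $J$ have two different widths and do not lie on one line. Allowing this leaves enough room to use a convenient prior in place of a least favorable one.

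The constant $95/112$ has not been optimized, and we do not determine the exact asymptotic minimax risk. Our regression functions have corners, as do Fan's. The class (3.1) permits this, and we make no claim for the smaller class with $|m''|\le C$ everywhere. Fan's Theorem 6, the general modulus bound through which he reaches his Theorem 4, is bypassed rather than reproved. We do not treat his Lipschitz example.

### 5.2. *Relation to other work.*

The estimator, the choices (3.2), the use of (2.2) and the normal submodel are from Fan (1993). Our proof of Theorem 3 is essentially his, and rests on an inequality from Fan (1992). Taylor classes such as (3.1) go back to Sacks and Ylvisaker (1978), and the optimal rate to Stone (1980). Truncated parabolas appear as the extremal functions for the modulus of continuity in Donoho and Liu (1991). Conditioning on the design and discarding an event of very small probability is a standard device.

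The closest recent work is Young (2026), who gives an elementary lower bound for pointwise regression by an augmented van Trees inequality. It covers a range of Hölder classes and dimensions under normal errors. For smoothness two in dimension one, an optimization involving a hypergeometric function yields the lower bound $r_n/1.37$. This corresponds to an efficiency of about 85.4%, and so does not recover Fan's constant. For the bounded normal mean, see Bickel (1981), Donoho, Liu and MacGibbon (1990) and Low (2010). Other bounds using several test points are given by Merhav (2024).

Square roots of densities have a long history in such bounds. Bickel's analysis works with the square root of a density of least Fisher information, and Hellinger affinities enter the bound of Weiss and Weinstein (1985) with exponent $1/2$. Lemma 1 is in the same spirit. We know of no earlier statement of it, although so simple an identity may have been noticed before.

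## 6. Proofs.

One fact about the design serves all three theorems. Write $\mathbf X=(X_1,\dots,X_n)$ and $N=nhf_X(x_0)\ge nhb$.

**LEMMA 2.** *Let $\varphi$ be bounded and measurable with bounded support. There are $\kappa>0$ and $\varepsilon_n\to0$ such that, for all $f\in\mathscr C_2$,*

$$P_f\Big\{\Big|\frac1N\sum_{j=1}^n\varphi(U_j)-\int\varphi\Big|>\varepsilon_n\Big\}\le2\exp(-\kappa n^{1/3}).$$

**PROOF.** We have $E\varphi(U_1)=h\int\varphi(u)f_X(x_0-hu)\,du$, so

$$\Big|\frac nN E\varphi(U_1)-\int\varphi\Big|\le\frac{ch^\alpha}{b}\int|u|^\alpha|\varphi(u)|\,du\to0.$$

By the inequality of Hoeffding (1963), a sum of $n$ independent variables with values in $[-M,M]$ differs from its mean by more than $z$ with probability at most $2\exp\{-z^2/(2nM^2)\}$. Take $z=n^{2/3}$, and note that $z/N\le n^{2/3}/(nhb)\to0$. □

**PROOF OF THEOREM 1.** Put $\delta=1-\sum_j\ell_j=n^{-2}/(D+n^{-2})\in(0,1]$. By (2.2), the bias given $\mathbf X$ is

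$$\sum_j\ell_j\{m(X_j)-m(x_0)-m'(x_0)(X_j-x_0)\}-\delta\,m(x_0).$$

By (3.1), the MSE given $\mathbf X$ is therefore at most

$$\Big(\gamma\sum_j|\ell_j|U_j^2+C^*\delta\Big)^2+B\sum_j\ell_j^2. \tag{6.1}$$

Apply Lemma 2 to $K$, $uK$, $u^2K$ and $K^2$. Outside an event of probability at most $8\exp(-\kappa n^{1/3})$, and uniformly in $f$,

$$\frac{S_0}N=1+o(1),\qquad\frac{S_1}N=o(1),\qquad\frac{S_2}N=\frac15+o(1),\qquad\frac1N\sum_jK^2(U_j)=\frac35+o(1).$$

There $D=(1+o(1))h^2N^2/5\to\infty$, so $\delta=O(n^{-2})=o(\gamma)$. Since $K$ vanishes outside $[-1,1]$, we also have $\ell_j=(1+o(1))K(U_j)/N$ uniformly in $j$. By (3.3), $B/N\le4\gamma^2/15$, and so (6.1) equals

$$(1+o(1))\Big(\frac{\gamma^2}{25}+\frac{3B}{5N}\Big)\le(1+o(1))\Big(\frac{\gamma^2}{25}+\frac{4\gamma^2}{25}\Big)=(1+o(1))\,r_n .$$

For every design, $|\ell_j|\le n^2|w_j|\le2n^3h^2$, and $\ell_j=0$ when $|U_j|>1$. Hence (6.1) is always $O(n^8)$, and the exceptional event contributes $O(n^8\exp(-\kappa n^{1/3}))=o(r_n)$ to the risk. □

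**PROOF OF LEMMA 1.** Let $p_{st}$ be the density of $\mathbf Y$ under $E_{st}$, and let $p_t=p_{tt}$. The parallelogram law gives $\sqrt{p_sp_t}=A_{st}p_{st}$. Therefore, at every point of $\mathbb R^n$,

$$0\le\Big(\sum_t(T-\theta_t)\sqrt{p_t}\Big)^2=\sum_{s,t}A_{st}\,p_{st}\Big\{\Big(T-\frac{\theta_s+\theta_t}2\Big)^2-\frac{(\theta_s-\theta_t)^2}4\Big\}.$$

Integration gives (4.1). □

**PROOF OF THEOREM 2.** The upper bound follows from Theorem 1, and the statement on efficiency follows from Theorem 1 and the lower bound. It remains to prove the lower bound.

Let $X_j\sim g$, so that $N=nhb$, and put $\mu_t=(m_t(X_1),\dots,m_t(X_n))$. For $0<s\le t\le3/2$, Lemma 2 and (3.3) give

$$\frac{\langle\mu_s,\mu_t\rangle}{B}\to_P\frac{15}4\int_{-\sqrt s}^{\sqrt s}(s-u^2)(t-u^2)\,du=s^{3/2}(5t-s). \tag{6.2}$$

For $(s,t)=(\frac12,\frac12)$, $(\frac12,\frac32)$ and $(\frac32,\frac32)$, the limits are $\sqrt2/2$, $7\sqrt2/4$ and $9\sqrt6/2$. Since $\mu_{-t}=-\mu_t$, each weight $A_{st}$ with $s,t\in J$ converges in probability to a constant $a_{st}>0$. The table lists these constants. Pairs that differ by order or by a common change of sign are counted together.

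| $(s,t)$ | Number of pairs | $(s-t)^2$ | $-\log a_{st}$ | $a_{st}$ is at least |
|---|---|---|---|---|
| $s=t$ | 4 | 0 | $0$ | 1 |
| $(\frac12,-\frac12)$ | 2 | 1 | $\sqrt2/4<0.354$ | 0.700 |
| $(\frac32,\frac12)$ | 4 | 1 | $(9\sqrt6-6\sqrt2)/16<0.848$ | 0.428 |
| $(\frac32,-\frac12)$ | 4 | 4 | $(9\sqrt6+8\sqrt2)/16<2.085$ | 0.124 |
| $(\frac32,-\frac32)$ | 2 | 9 | $9\sqrt6/4<5.512$ | 0.004 |

With the last column as weights, the mean of $(s-t)^2$ is $5.168/7.616=19/28$. Increasing a weight with $s\ne t$ increases this mean, because there $(s-t)^2\ge1>19/28$. Hence

$$\sum_{s,t}a_{st}(s-t)^2\ge\frac{19}{28}\sum_{s,t}a_{st}. \tag{6.3}$$

Now let $T$ be any estimator, with maximum MSE $\rho$ over $\mathscr C_2$. Let $L_{st}(\mathbf X)$ be its MSE given $\mathbf X$ in the normal model with regression function $(m_s+m_t)/2$. All these models have the same design distribution, and $EL_{st}\le\rho$ for large $n$ by Section 4.3. Lemma 1, applied for fixed $\mathbf X$ with $\theta_t=\gamma t$, gives

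$$\sum_{s,t}A_{st}L_{st}\ge\frac{\gamma^2}4\sum_{s,t}A_{st}(s-t)^2 .$$

Fix $0<\varepsilon<1$, and let $G_n$ be the event that $|A_{st}/a_{st}-1|\le\varepsilon$ for all $s,t\in J$. This event does not depend on $T$, and $P(G_n)\to1$. By the last display and (6.3),

$$(1+\varepsilon)\sum_{s,t}a_{st}L_{st}\ge(1-\varepsilon)\,\frac{19\gamma^2}{112}\,\mathbf 1_{G_n}\sum_{s,t}a_{st}.$$

Taking expectations and using $\gamma^2=5r_n$, we obtain

$$\rho\ge\frac{1-\varepsilon}{1+\varepsilon}\,P(G_n)\,\frac{95}{112}\,r_n .$$

Take the infimum over $T$, and let $n\to\infty$ and then $\varepsilon\to0$. □

**PROOF OF THEOREM 3.** The estimator $\hat m^*(x_0)$ is linear, so by Theorem 1 only the lower bound is needed. In the normal model with regression function $m_1$, the linear estimator with weight vector $W=W(\mathbf X)$ has conditional MSE

$$L=(\gamma-\langle W,\mu_1\rangle)^2+B\|W\|^2 .$$

Write $\gamma=(\gamma-\langle W,\mu_1\rangle)+\langle\sqrt B\,W,\mu_1/\sqrt B\rangle$. The Cauchy–Schwarz inequality gives $\gamma^2\le L\,(1+\|\mu_1\|^2/B)$. By (6.2), $\|\mu_1\|^2/B\to_P4$. Bounded convergence now yields

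$$R_L(n,\mathscr C_2)\ge\gamma^2E\big(1+\|\mu_1\|^2/B\big)^{-1}=r_n(1+o(1)).\qquad\square$$

**PROOF OF REMARK 1.** The bound (6.1) holds for any $K$ and $h$, with $\gamma=Ch^2/2$. Put $\Phi(u)=K(u)(1+|u|)^3$ and $Z=\sum_j\Phi(U_j)$. The Hölder condition and $\int f_X=1$ imply $f_X\le c+\frac12$. So if $|\varphi|$ is at most a constant multiple of $\Phi$, then $E|\varphi(U_1)|^k=O(h)$ for every $k\ge1$.

Rosenthal's (1970) inequality states that, for $k\ge2$ and independent, identically distributed, centered $\xi_j$,

$$E\Big|\sum_j\xi_j\Big|^k\le c_k\big\{nE|\xi_1|^k+(nE\xi_1^2)^{k/2}\big\}.$$

With Markov's inequality, it shows that $\sum_j\varphi(U_j)$ differs from its mean by more than $(nh)^{2/3}$ with probability $O((nh)^{-k/6})$. Thus Lemma 2 holds for such $\varphi$, with an exceptional probability smaller than any power of $n$.

Apply this to $K$, $uK$, $u^2K$, $K^2$ and $\Phi$. Outside the exceptional event, $Z=O(N)$, $\delta=O((nh)^{-4})$ and

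$$\ell_j=N^{-1}K(U_j)\{1+o(1)(1+|U_j|)\}$$

uniformly in $j$. Hence $\sum_j|\ell_j|U_j^2\le\int u^2K+o(1)$ and $N\sum_j\ell_j^2\le\int K^2+o(1)$, so (6.1) obeys the stated bound.

For every design, $\sum_j|\ell_j|(1+U_j^2)\le n^2h^2Z^2$, so (6.1) is $O(1+n^4Z^4)$. Since $EZ^8=O(n^8)$, the Cauchy–Schwarz inequality shows that the exceptional event contributes less than any power of $n$. □
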